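# Causal Representation Learning from Grouped Observations: An Exact Identifiability Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal representation learning (CRL), a known grouping of the observed variables can take the place of interventions and supervision. Morioka and Hyvärinen (2024) proved this for latent variables that interact across groups through a single pairwise potential. They assumed that the potential is asymmetric and non-factorizable, and that the inter-group adjacency matrix has full row rank. We replace these sufficient conditions by a necessary and sufficient one, in a larger model where every edge has its own potential. The criterion decides, for each latent variable and without genericity assumptions, whether it is identifiable on the given support and on all smaller supports. There are exactly two obstructions. One is a rank deficiency of Hall type. The other occurs when the interactions are given by abelian integrals on an algebraic curve. As a consequence, one edge with a potential of order $d+2$ identifies a variable in a group of size $d$, whatever the rest of the graph, and this number is optimal. Contrastive learning recovers every variable that satisfies the criterion.

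## 1 Introduction

CRL seeks the hidden variables behind raw measurements, together with the causal relations among them (Schölkopf et al., 2021). The answer can be interpreted only if the data determine it. Under unrestricted nonlinear mixing they do not, even when the hidden variables are independent (Hyvärinen and Pajunen, 1999). A central question is therefore which additional structure gives identifiability.

Measurements often come in groups, such as sensors, modalities or time points, each generated by its own latent variables. Morioka and Hyvärinen (2024) showed that dependence between groups can reveal the variables inside each group, even when the dependence within groups is arbitrary. Their theorem requires the variables of a group to have linearly independent patterns of connection. Hence $d$ variables need at least $d$ neighbors between them, and two variables with the same weighted connections are excluded. All edges must also share one potential, which must be asymmetric. The theorem does not say which of these requirements are needed, or what remains identifiable in a group that violates them.

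Here, we answer both questions. We attach a curve to each latent variable and show that an alternative model amounts to a second way of writing the sum of these curves. We then determine when a second way exists. The resulting criterion (Theorem 1) is necessary and sufficient for identifiability that persists when the support is restricted. In particular, it is sufficient for identifiability in the usual sense. In terms of a rank function $r$ on sets $U$ of variables, the earlier assumptions force $r(U)\ge 2|U|$. The true threshold is $r(U)\ge|U|+1$, apart from algebraic exceptions that occur only at equality.

## 2 Related Works

The closest work is Morioka and Hyvärinen (2024). Their Theorem 1, and its variant Proposition 1, are special cases of our Corollary 1(a). Other multi-view results identify blocks of variables shared between views (Daunhawer et al., 2023; Yao et al., 2024). Sun et al. (2025) and Benhamza et al. (2026) identify individual components through sparsity of the cross-modal graph. Yamada et al. (2026) combine nonstationarity with bounds on the number of learned edges. These three studies allow latent distributions that are not pairwise, but they constrain the sparsity of the competing model. We allow dense graphs and impose no such constraint. To our knowledge, no necessary and sufficient condition was known for the grouped pairwise model.

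In nonlinear independent component analysis, the variability condition of Hyvärinen et al. (2019) asks for $2d$ first and second derivatives to be linearly independent. Related conditions are used for dependent components (Khemakhem et al., 2020) and additive decoders (Lachapelle et al., 2023). We borrow two ideas from this literature: comparing diagonal matrices of derivatives (see also Hyvärinen and Morioka, 2017), and passing from local to global statements by connectedness.

Hypersurfaces that are sums of curves in two ways were related to algebraic curves by Lie and by Wirtinger (1938). Little (1983) treated them through the converse of Abel's theorem (Griffiths, 1976). We follow that route for our exceptional sets and claim no novelty for it. What is new is the reduction of an arbitrary model, of any rank and with any degeneracy, to this case and one elementary case, separately for each variable. Our deficient set is an analogue of a part of the decomposition of Dulmage and Mendelsohn (1958).

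## 3 Model Definition

**Observation Model.** The latent variables are partitioned into $M\ge2$ groups, with index sets $\mathcal V^m$ of sizes $d_m$. We observe

$$x=(x^1,\dots,x^M)=\big(f^1(s^1),\dots,f^M(s^M)\big).\tag{1}$$

Here $s^m$ ranges over a connected open set $\Omega^m\subset\mathbb R^{d_m}$, called its support. Each $f^m$ is a $C^1$ diffeomorphism onto a $C^1$ submanifold $\mathcal X^m$ of a Euclidean space. The range of the variable $s_a$ is an open interval $I_a$.

**Causally Structured Latent Variable.** The latent density on $\prod_m\Omega^m$ is

$$p(s^1,\dots,s^M)\propto\exp\Big(\sum_m\bar\phi^m(s^m)+\sum_{m<m'}\ \sum_{a\in\mathcal V^m,\,b\in\mathcal V^{m'}}\phi_{ab}(s_a,s_b)\Big).\tag{2}$$

The $\bar\phi^m$ are arbitrary real measurable functions, and each $\phi_{ab}$ is $C^2$ on $I_a\times I_b$. We put $\phi_{ba}(y,x)=\phi_{ab}(x,y)$ and write $\phi^{12}$ for the mixed second derivative of a potential $\phi$.

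**Illustrative Example 1: A Shared Potential.** Morioka and Hyvärinen (2024) take $\Omega^m=\bar{\mathcal S}^{d_m}$ for an interval $\bar{\mathcal S}$, and

$$\phi_{ab}(x,y)=\lambda_{ab}\,\phi(x,y)+\lambda_{ba}\,\phi(y,x),\tag{3}$$

where $\lambda_{ab}$ is the weight of the edge $a\to b$. Variables $a,b$ in different groups are *neighbors* if either weight is nonzero. The graph is *directed* if the two weights are never both nonzero. For $U\subset\mathcal V^m$ we write $L_U^+=(\lambda_{ab})$ and $L_U^-=(\lambda_{ba})$, both with rows $a\in U$ and columns $b\notin\mathcal V^m$.

**Illustrative Example 2: Causal Additive Models.** Consider an acyclic system with independent nondegenerate Gaussian errors (Bühlmann et al., 2014),

$$s_c=\sum_{a\in\mathrm{pa}(c)}g_{ac}(s_a)+\epsilon_c.\tag{4}$$

Expanding the squares in the log-density gives Eq. 2, for any grouping and any $C^2$ functions $g_{ac}$. Two parents of $c$ interact through $g_{ac}(s_a)g_{bc}(s_b)$, so Eq. 3 does not hold in general.

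**Identifiability.** Two models of the form of Eqs. 1 and 2 are *equivalent* if they have the same spaces $\mathcal X^m$ and the same distribution of $x$. The transition map $v=(\tilde f^m)^{-1}\circ f^m$ is then a $C^1$ diffeomorphism. The second model *recovers* $s_a$, for $a\in\mathcal V^m$, if some component $v_j$ satisfies $\partial v_j/\partial s_k\equiv0$ for all $k\ne a$. On a convex support, this says that $v_j$ is an invertible function of $s_a$. Recovering all variables of the group is then the usual recovery up to permutation and variable-wise transformations.

The variable $s_a$ is *identifiable* if every equivalent model recovers it. A *restriction* of the model is obtained by conditioning on $s^m\in\Omega'$, for a nonempty connected open set $\Omega'\subset\Omega^m$. We call $s_a$ *hereditarily identifiable* if it is identifiable in every restriction, including the model itself. In effect, the unrestricted potential $\bar\phi^m$ is also allowed to exclude regions.

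## 4 Identifiability of Representation Learning

A group of size one is always identifiable, so fix a group $m$ of size $d\ge2$. From now on $s$ denotes $s^m$, and $z$ collects the variables of the other groups. Fix a point $z^0$ in the support $Z$ of $z$. The *interaction curve* of $a\in\mathcal V^m$ takes values in the vector space of functions on $Z$:

$$\gamma_a(t)=\Big[z\mapsto\sum_{b\notin\mathcal V^m}\big(\phi_{ab}(t,z_b)-\phi_{ab}(t,z_b^0)\big)\Big].$$

Its derivatives in $t$ are taken pointwise in $z$.

(**Rank**) A *box* is a product $B=\prod_aB_a\subset\Omega^m$ of nonempty open intervals. For $U\subset\mathcal V^m$ let

$$E_U=\operatorname{span}\{\gamma_a'(t):a\in U,\ t\in B_a\},\qquad r(U)=\dim E_U\le\infty.$$

The box is *regular* if no $r(U)$ decreases on a smaller box. Every box contains a regular one: minimize the ranks one after another. For analytic potentials, all boxes give the same ranks.

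(**Deficient set**) On a regular box, the function $r(U)-|U|$ has a minimizer $D$ that contains all other minimizers (Lemma 3). We call $D$ the *deficient set*. It is empty exactly when $r(U)\ge|U|+1$ for all nonempty $U$.

(**Critical set**) A set $U$ disjoint from $D$ is *critical* if $|U|\ge2$ and $r(D\cup U)=r(D)+|U|+1$. With $n=|U|$, we then identify $E_{D\cup U}/E_D$ with $\mathbb R^{n+1}$. For $a\in U$, we write $P_a(t)=[\gamma_a'(t)]$ for the corresponding point of projective $n$-space, where it is defined.

(**Abelian set**) Let $C\subset\mathbb{CP}^n$ be a reduced algebraic curve, possibly singular or reducible. A rational 1-form $\omega$ on $C$ is an *abelian differential* if its trace $\sum_i\pi_i^*\omega$ vanishes, where $\pi_i(\xi)$ are the points in which a moving hyperplane $\xi$ meets $C$. A critical set $U$ is *abelian* if there are a point $s\in B$, a curve $C$ of degree $2n$, and a vector $\omega=(\omega_0,\dots,\omega_n)$ of abelian differentials, with $C$ and $\omega$ defined over $\mathbb R$, such that:

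1. The points $P_a(s_a)$, $a\in U$, span a hyperplane. It meets $C$ exactly in these points and in $n$ further real points $Q_1,\dots,Q_n$, which also span it.
2. Near these $2n$ points, $\omega$ is holomorphic and nonzero, and $[\omega(P)]=P$.
3. For $a\in U$ and $t$ near $s_a$, we have $P_a(t)\in C$ and $P_a^*\omega=\gamma_a'(t)\,dt$.

Thus, modulo $E_D$, the interaction curves of $U$ are abelian integrals on a single algebraic curve. The classical case is a canonical curve of genus $n+1$. Section 7.3 gives elementary examples.

Our main result is proven in Supplementary Material A.

**Theorem 1.** *Assume the model of Eqs. 1 and 2, and let $a$ belong to a group of size $d\ge2$. Then $s_a$ is hereditarily identifiable if and only if both of the following hold:*

- **A1** *(No deficiency) There is no regular box on which $a$ belongs to the deficient set.*
- **A2** *(No abelian set) There is no regular box on which $a$ belongs to an abelian set.*

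*In particular, under A1 and A2 the variable $s_a$ is identifiable from the distribution of $x$.*

The conditions concern only the inter-group potentials of the true model. The competing model need not satisfy them, and neither need the other variables of the group. A1 is a counting condition. A2 is relevant only when the count is tight, which gives the following simple tests. All corollaries are proven in Supplementary Material C.

**Corollary 1.**

*(a) Suppose that on every box $r(\{a\})\ge2$ for all $a$, and $r(U)\ge|U|+2$ whenever $|U|\ge2$. Then all variables of the group are hereditarily identifiable.*

*(b) If $r(\{a\})\ge d+2$ on every box, then $s_a$ is hereditarily identifiable. For every $d\ge2$, this fails with $d+1$ in place of $d+2$.*

*(c) If $r(U)\le|U|$ on some box for a nonempty $U$, then some variable is not hereditarily identifiable. If $r(U)<|U|$, then some variable is not identifiable.*

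Theorem 1 of Morioka and Hyvärinen (2024) assumes Eq. 3, a neighbor for each variable, and linear independence of all nonzero rows of $L^+_{\mathcal V^m}$ and $L^-_{\mathcal V^m}$ taken together. It also assumes non-factorizability: on each interval, two of the functions $\phi^{12}(\cdot,y)$ are linearly independent, and so are two of the functions $\phi^{12}(y,\cdot)$. These assumptions give $r(U)\ge2|U|$ (Supplementary Material C), so part (a) applies. Their further assumptions of asymmetry and nonvanishing third derivatives are not needed.

For a rich potential, the rank condition on the graph disappears altogether. The *order* of $\phi$ is the smallest rank of the kernel $\phi^{12}$ on an open rectangle.

**Corollary 2.** *Assume Eq. 3, with a directed graph and a potential of order at least $d+2$. Then a variable of the group is identifiable if and only if it has a neighbor.*

For example, the symmetric potential $e^{xy}$ has infinite order. With it, one common scalar neighbor identifies a group of any size, even if all weights are equal.

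The deficient and critical sets can be located without a search over subsets. Call a regular box *good* if every subfamily of the $2d$ vectors $\gamma_k'(s_k),\gamma_k''(s_k)$ spans a space of constant dimension on it. Every box contains a good one. Put $\mathcal T(s)=\operatorname{span}\{\gamma_k'(s_k):k\in\mathcal V^m\}$. The next two propositions are proven in Supplementary Material B.

**Proposition 1.** *At any point of a good box, $a\in D$ if and only if $\gamma_a''\in\mathcal T$. Moreover, $a$ lies neither in $D$ nor in a critical set if and only if $\gamma_a''\notin\mathcal T+\mathbb R\gamma_k''$ for every $k\neq a$.*

Each of these tests involves $d+2$ vectors, whereas the variability condition requires all $2d$ to be independent. Finally, most deficiencies remain obstructions even when the potentials are known.

**Proposition 2.** *Let $D$ be the deficient set of a regular box.*

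*(a) If $r(D)<|D|$, some equivalent model with the same supports and the same $\phi_{ab}$ fails to recover a variable of $D$. Any variable with $r(\{a\})=0$ may be taken as this variable.*

*(b) If $a\in D$ and $r(D)-r(D\setminus\{a\})\ne1$, some restriction has an equivalent model with the same $\phi_{ab}$ that fails to recover $s_a$.*

## 5 Representation Learning Algorithm

The G-CaRL algorithm of Morioka and Hyvärinen (2024) uses logistic regression to distinguish samples of $x$ from samples whose groups have been shuffled independently. Allowing one potential for each edge, the regression function is

$$\varrho(x)=\sum_m\bar\psi^m\big(h^m(x^m)\big)+\sum_{m<m'}\sum_{a,b}\psi_{ab}\big(h_a^m(x^m),h_b^{m'}(x^{m'})\big).\tag{5}$$

The following result is proven in Supplementary Material D.

**Theorem 2.** *Assume the model of Eqs. 1 and 2, and:*

- **B1** *(Learning) The function $\varrho$ minimizes the population logistic loss, with equal class weights, over a family of functions of the form of Eq. 5 that contains the log-density ratio of the two classes.*
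- **B2** *(Regularity) Each $h^m$ is a $C^1$ diffeomorphism onto an open subset of $\mathbb R^{d_m}$, and each $\psi_{ab}$ is $C^2$.*

*Then $v=h^m\circ f^m$ recovers every variable that satisfies A1 and A2.*

Under Eq. 3, the original parameterization by a shared potential and edge weights is such a family. The larger guarantee therefore needs no new algorithm.

## 6 Identifiability of Causal Discovery

Once the variables are recovered, so are their interactions. Call a shared potential *reversible* if

$$\phi^{12}(x,y)=c\,k'(x)\,l'(y)\,\phi^{12}\big(l(y),k(x)\big)$$

for some $c\ne0$ and some $C^1$ diffeomorphisms $k,l$ of $\bar{\mathcal S}$. The following is proven in Supplementary Material E.

**Theorem 3.** *Consider a collection of groups whose supports are boxes and whose variables are all identifiable. Between these groups, the undirected graph $\{\{a,b\}:\phi_{ab}^{12}\not\equiv0\}$ is identifiable up to relabeling within groups. Suppose in addition:*

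- **C1** *(Directed graphs) The true and the competing model both satisfy Eq. 3, with directed graphs.*
- **C2** *(Irreversibility) The true potential is not reversible.*

*Then the directions are identifiable up to a simultaneous reversal of all these edges.*

For example, $\phi^{12}=(y-x^2)e^{xy}$ satisfies C2 on $\mathbb R^2$. It has exactly one zero for each fixed $x$, but two for each fixed $y>0$. Unlike Theorem 3 of Morioka and Hyvärinen (2024), this statement needs no connectivity through co-parents and co-children. It uses a different form of asymmetry and makes no claim about the weights.

## 7 Examples

Call a pair $(h_1,h_2)$ of nonconstant analytic functions *transcendental* if $dh_2/dh_1$ and $d^2h_2/dh_1^2$ are algebraically independent over $\mathbb R$. An example is $(x,e^{-x^2})$. Such pairs exclude abelian sets (Lemma 7), and Theorem 1 then reduces to counting.

### 7.1 Exponential Families

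**Corollary 3.** *Assume Eq. 3 with $\phi(x,y)=\sum_{i=1}^N\eta_i(x)T_i(y)$ and $N\ge2$. Suppose that the $2N$ functions $\eta_i',T_i'$ are analytic and linearly independent, and that $(\eta_1,\eta_2)$ and $(T_1,T_2)$ are transcendental. Then*

$$r(U)=N\big(\operatorname{rank}L_U^++\operatorname{rank}L_U^-\big),$$

*and $s_a$ is hereditarily identifiable if and only if $a\notin D$. The equivalence also holds if competing models must use the true $\phi$ and the true weights.*

The whole group is thus hereditarily identifiable exactly when $N(\operatorname{rank}L_U^++\operatorname{rank}L_U^-)>|U|$ for every nonempty $U$. This is the exact trade-off between the order of the potential and the rank of the graph.

### 7.2 Causal Additive Models

In Eq. 4, call $\{c\}\cup\mathrm{pa}(c)$ the *family* of $c$. A family is *crossing* if it has members both inside and outside group $m$.

**Corollary 4.** *Assume Eq. 4 with analytic $g_{ac}$. Suppose that for each $a$, the functions $g_{ac}',g_{ac}''$, with $c$ ranging over the children of $a$, are algebraically independent. Then $r(U)$ is the number of crossing families that meet $U$. Within the class of Eqs. 1 and 2, $s_a$ is hereditarily identifiable if and only if $a\notin D$.*

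The hypothesis holds for $g_{ac}(x)=e^{\alpha_{ac}x}+e^{\beta_{ac}x}$ with exponents that are linearly independent over $\mathbb Q$. The criterion is purely graphical. For the whole group, it says that every nonempty $U$ meets more than $|U|$ crossing families.

### 7.3 Abelian Sets

**An ambiguity on the full support.** Take $\phi(x,y)=xy^2$ on $\mathbb R^2$, with unit weights on $s_1\to z_1$, $s_2\to z_2$, $z_3\to s_1$ and $z_3\to s_2$. Choose the $\bar\phi^m$ to make the density integrable. The interaction is

$$s_1z_1^2+s_2z_2^2+z_3(s_1^2+s_2^2).$$

Here $r(\{1\})=r(\{2\})=2$ and $r(\{1,2\})=3$, so A1 holds. Yet rotating $(s_1,s_2)$ gives an equivalent model with the same $\phi$. Hence A2 cannot be omitted, even under Eq. 3.

**Order $d+1$ is not enough.** Let $A$ be a monic polynomial with $2d$ simple real roots $\rho_1,\dots,\rho_{2d}$ and no others. Put

$$\eta(x)=\Big(x,x^2,\dots,x^d,\int_0^xA\Big),\qquad\phi(x,y)=\sum_{i=1}^{d+1}\eta_i(x)\,y^i.$$

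Give the $d$ variables one common child, with unit weights. Then $r(\{a\})=d+1$ for every $a$.

Let $s$ range over a small box around $(\rho_1,\dots,\rho_d)$. Let $R$ be the polynomial of degree less than $d$ that agrees with $A$ at $s_1,\dots,s_d$, and let $u_1,\dots,u_d$ be the other roots of $A-R$. Write $x_i$ for all $2d$ roots. By Newton's identities, their first $d$ power sums do not depend on $s$. It follows that $\sum_iA(x_i)\,dx_i=\sum_iR(x_i)\,dx_i=0$. Therefore

$$\sum_a\eta(s_a)=-\sum_j\eta(u_j)+\text{const}.$$

So $u$ defines an equivalent model with the same $\phi$ and opposite weights. At $R=0$ we have $dx_i=dR(\rho_i)/A'(\rho_i)$. By Lagrange interpolation, the Jacobian of $s\mapsto u$ is then invertible and has no zero entry. No variable is recovered.

## 8 Discussion

Our results extend the main theorem of Morioka and Hyvärinen (2024) in five ways: 1) the condition is exact; 2) it applies to single variables; 3) the rank requirement falls from $2|U|$ to $|U|+1$, apart from abelian sets; 4) potentials may be symmetric and may differ between edges; and 5) $C^1$ mixing, $C^2$ potentials and arbitrary connected open supports suffice.

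The necessity part of Theorem 1 concerns hereditary identifiability. For a whole group on one fixed support, our results settle identifiability except in two boundary cases: some nonempty $U$ has $r(U)=|U|$, or some set is abelian. In both cases an alternative model exists on a smaller support, and we do not decide whether one exists on the full support. We also keep the assumptions of known, non-overlapping groups and noiseless observations. All statements concern the population distribution, and we report no experiments.

## 9 Conclusion

We gave a necessary and sufficient condition for a latent variable to be hereditarily identifiable from grouped observations with pairwise interactions. The only obstructions are rank deficiency and abelian sets. When the potentials are rich enough, a variable needs only one neighbor in another group.

---

# Supplementary Materials

## A Proof of Theorem 1

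A *functional* means a finite linear combination of evaluations at points of $Z$. Functionals commute with differentiation in $s$. Every linear form on a finite-dimensional space of functions on $Z$ is the restriction of a functional. Two facts follow. If a curve lies in a finite-dimensional subspace, so does its derivative. The dimension of the span of finitely many continuously varying vectors is lower semicontinuous, and hence locally constant on a dense open set.

Put $\Gamma(s)=\sum_k\gamma_k(s_k)$. A function is *additive* if it is a sum of functions of single coordinates. We abbreviate $\gamma_k'(s_k)$ to $\gamma_k'$, and similarly for other derivatives. For $U$ disjoint from $D$, put $\mathcal T_U=E_D+\operatorname{span}\{\gamma_k':k\in U\}$. The lemmas are given after the proof.

### Sufficiency

Assume A1 and A2. Consider a restriction to $\Omega'$ and an equivalent model with transition map $v$. By Lemma 1(a), there are curves $\tilde\gamma_j$ with

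$$\sum_k\gamma_k(s_k)=\sum_j\tilde\gamma_j(v_j(s))+\text{const}\qquad(s\in\Omega').\tag{6}$$

Let $J$ be the Jacobian of $v$, and let $K=J^{-1}$.

**Step 1: Reduction to a local statement.** Let $R_j$ be the set of points where row $j$ of $J$ is supported on $\{a\}$. These sets are closed in $\Omega'$, and they are disjoint because $J$ is invertible. If their union is dense, it equals $\Omega'$. By connectedness one $R_j$ then equals $\Omega'$, and $s_a$ is recovered.

It thus suffices to find a point of some $R_j$ in any given box. Shrink the box until it is good, the zero patterns of $J$ and $K$ are constant, and the set $S'=\{j:\tilde\gamma_j''\notin\mathcal T\}$ is constant. Let $S$ be the complement of $D$. By A1, $a\in S$.

**Step 2: Block structure.** Lemma 4 with $Y=0$ gives

$$K_{kj}\gamma_k''\equiv J_{jk}\tilde\gamma_j''\pmod{\mathcal T}\qquad\text{for all }j,k.$$

By Lemma 3, $\gamma_k''\notin\mathcal T$ exactly when $k\in S$. Hence:

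- $J_{jk}=0$ for $j\in S'$ and $k\notin S$;
- $K_{kj}=0$ for $k\in S$ and $j\notin S'$;
- for $k\in S$ and $j\in S'$, we have $J_{jk}\ne0$ if and only if $K_{kj}\ne0$.

The rows of $J$ and of $K$ are independent, so the first two statements give $|S|=|S'|$. The submatrix $J_{S'S}$ is invertible, with inverse $K_{SS'}$. Also, for $j\notin S'$,

$$\tilde\gamma_j'=\sum_kK_{kj}\gamma_k'\in E_D.\tag{7}$$

Join $k\in S$ to $j\in S'$ when $J_{jk}\neq0$. Let $U\subset S$ and $U'\subset S'$ form the connected component of $a$ in this bipartite graph. Invertibility gives $|U|=|U'|=:n$, and $J_{U'U}$ has inverse $K_{UU'}$. The functions $v_j$ with $j\in U'$ depend only on $s_U$.

If $n=1$, we are done. Suppose $n\ge2$. We show that $U$ is abelian, which contradicts A2.

**Step 3: The set $U$ is critical.** By Eqs. 6 and 7, all partial derivatives of

$$\sum_{k\in U}\gamma_k(s_k)-\sum_{j\in U'}\tilde\gamma_j(v_j(s_U))\tag{8}$$

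lie in $E_D$. So Eq. 8 is constant modulo $E_D$. Lemma 4 with $Y=E_D$ gives $K_{kj}\gamma_k''\equiv J_{jk}\tilde\gamma_j''$ modulo $\mathcal T_U$, for $k\in U$ and $j\in U'$.

All these second derivatives are nonzero modulo $\mathcal T_U$, because $\mathcal T_U\subset\mathcal T$. Since the component is connected, they are all proportional modulo $\mathcal T_U$. By Lemma 5, $U$ is critical.

**Step 4: The set $U$ is abelian.** Fix $s^0$ in the box, and put $u^0=v(s^0)$. We work in $W=E_{D\cup U}/E_D\cong\mathbb R^{n+1}$. By Lemma 4,

$$\gamma_k'=\sum_{j\in U'}J_{jk}\tilde\gamma_j',\qquad\tilde\gamma_j'=\sum_{k\in U}K_{kj}\gamma_k'\qquad\text{in }W.\tag{9}$$

After subtracting their values at $s^0$ and $u^0$, the $2n$ curves in Eq. 8 are therefore $C^2$ curves in $W$. The two families of first derivatives are bases of the same hyperplane $\mathcal T_U/E_D$. Let $\xi^0$ be a linear form defining this hyperplane at $s^0$. It is nonzero on all $2n$ second derivatives.

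The $2n$ first derivatives are pairwise non-proportional. Indeed, suppose $\gamma_k'$ were proportional to $\tilde\gamma_j'$. Eq. 9 would give $J_{j'k}=0$ for $j'\ne j$, and $K_{k'j}=0$ for $k'\ne k$. By Step 2, $\{k,j\}$ would be a whole component, contrary to $n\ge2$.

For $\xi$ near $\xi^0$, the implicit function theorem gives unique solutions $t_k(\xi)$ near $s_k^0$ and $\tilde t_j(\xi)$ near $u_j^0$ of

$$\xi\big(\gamma_k'(t_k)\big)=0,\qquad\xi\big(\tilde\gamma_j'(\tilde t_j)\big)=0.$$

At $s_U=(t_k(\xi))_k$, Eq. 9 shows that $\xi$ annihilates every $\tilde\gamma_j'$ with $j\in U'$. Hence $v_j(s_U)=\tilde t_j(\xi)$. By Step 3,

$$\sum_{k\in U}\gamma_k(t_k(\xi))-\sum_{j\in U'}\tilde\gamma_j(\tilde t_j(\xi))\quad\text{is constant in }W.$$

Lemma 6, applied to the curves $\gamma_k$ and $-\tilde\gamma_j$, provides $C$ and $\omega$. With $Q_j=[\tilde\gamma_j'(u_j^0)]$, all three conditions for an abelian set hold. This is the required contradiction.

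### Necessity

**A local chart.** Let $s^0$ lie in a good sub-box of a regular box. By Lemma 3, we can choose $D_0\subset D$ such that the vectors $e_i=\gamma_i'(s_i^0)$, $i\in D_0$, are a basis of $E_D$. Choose functionals $\ell_i$ with $\ell_i(e_k)=\delta_{ik}$. The projection $\Pi e=e-\sum_i\ell_i(e)e_i$ has kernel $E_D$. Define

$$y_i=\ell_i(\Gamma(s))\quad(i\in D_0),\qquad y_k=s_k\quad(k\notin D_0).$$

The Jacobian $J_y(s^0)$ is block triangular with identity blocks on the diagonal. So $y$ is a $C^2$ chart near $s^0$. In this chart,

$$\Gamma=\sum_{i\in D_0}y_ie_i+\sum_{k\notin D}\Pi\gamma_k(y_k)+\text{const}.\tag{10}$$

**If A1 fails.** Let $a\in D$. Choose an invertible matrix $G$ whose rows outside $D$ are those of the identity, and whose rows in $D$ have no zero entry. Put $u=G\,J_y(s^0)^{-1}y$.

Then $u_k=y_k$ for $k\notin D$, and every $y_i$ is linear in $u$. So Eq. 10 is additive in $u$. Lemma 1(b) gives a restriction and an equivalent model whose transition map has Jacobian $G$ at $s^0$. Since $d\ge2$, no row of $G$ is supported on $\{a\}$. Thus $s_a$ is not recovered.

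**If A2 fails.** Let $a$ lie in an abelian set $U$. The hyperplane in the definition meets a curve of degree $2n$ in $2n$ distinct points. By Bézout's theorem, these are smooth points and the intersections are transversal. They stay real and distinct when the real hyperplane moves slightly. So the definition also holds at nearby points, and we may assume that it holds at a point $s^0$ of a good box.

Choose real analytic coordinates on $C$ at the $2n$ points. As the hyperplane $\xi$ moves, the coordinate of the intersection point near $P$ has a differential that is a nonzero multiple of $\dot\xi\mapsto\dot\xi(P)$. The points $P_k(s_k^0)$ span the hyperplane, so their coordinates form a chart on the space of hyperplanes. The coordinates $u_U$ of the points $Q_j$ form another. Since the $2n$ points are distinct, no two of these $2n$ differentials are proportional.

We have $\int^{P_k(t)}\omega=\gamma_k(t)+\text{const}$ modulo $E_D$, with $\omega\ne0$ and $\gamma_k'\neq0$. Hence $P_k$ is a $C^2$ local parameterization of the real curve. It follows that $s_U\mapsto u_U$ is a $C^2$ local diffeomorphism, and no row of its Jacobian at $s^0$ is supported on $\{a\}$.

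The vanishing of the trace says that $\sum_{k\in U}\gamma_k(s_k)+\sum_j\int^{Q_j}\omega$ is constant modulo $E_D$. So $\sum_{k\in U}\Pi\gamma_k(s_k)$ is additive in $u_U$. Put $u_k=y_k$ for $k\notin U$. Then Eq. 10 is additive in $u$, and Lemma 1(b) applies.

The rows of the Jacobian that belong to $u_U$ span all row vectors supported on $U$. By invertibility, no other row is supported on $\{a\}$ either. Thus $s_a$ is not recovered. ∎

### Lemmas

**Lemma 1.** *(a) For equivalent models, Eq. 6 holds with curves $\tilde\gamma_j$ that are pointwise $C^2$.*

*(b) Let $v$ be a $C^2$ diffeomorphism from an open set $\Omega'\subset\Omega^m$ onto a product of intervals, and let $\Gamma\circ v^{-1}$ be additive. Then the restriction to $\Omega'$ has an equivalent model with transition map $v$.*

*Proof.* (a) Let $\tilde z(z)$ be the second model's variables outside group $m$. By the change of variables formula, the continuous function

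$$\Delta(s,z)=\sum_{k,b}\phi_{kb}(s_k,z_b)-\sum_{j,b}\tilde\phi_{jb}\big(v_j(s),\tilde z_b(z)\big)$$

is almost everywhere the sum of a function of $s$ and a function of $z$. Hence $\Delta(s,z)-\Delta(s,z')-\Delta(s',z)+\Delta(s',z')$ vanishes almost everywhere, and so everywhere. Taking $z'=z^0$ gives Eq. 6, with

$$\tilde\gamma_j(t)(z)=\sum_b\big[\tilde\phi_{jb}(t,\tilde z_b(z))-\tilde\phi_{jb}(t,\tilde z_b(z^0))\big].$$

(b) With $s=v^{-1}(u)$, put $F_b(u,t)=\sum_k[\phi_{kb}(s_k,t)-\phi_{kb}(s_k,z_b^0)]$. For $j\ne j'$, additivity gives $\sum_b\partial_{u_j}\partial_{u_{j'}}F_b(u,z_b)=0$ on $Z$. Since $Z$ is open, each summand is locally constant in $z_b$, and hence constant on $I_b$. It vanishes at $z_b^0$, so it vanishes identically.

Therefore $F_b(u,t)=\sum_j\tilde\phi_{jb}(u_j,t)$ with $C^2$ functions $\tilde\phi_{jb}$. The density of $(u,z)$ has the form of Eq. 2, once the Jacobian and $\sum_{k,b}\phi_{kb}(s_k,z_b^0)$ are absorbed into the within-group potential. Take $\tilde f^m=f^m\circ v^{-1}$ and leave the other mixings unchanged. ∎

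**Lemma 2.** *Let $Y$ be a finite-dimensional subspace and $\gamma$ a pointwise $C^2$ curve. Suppose $\gamma'(t)\notin Y$ and $\gamma''(t)\in Y+\mathbb R\gamma'(t)$ on an interval. Then $Y+\mathbb R\gamma'(t)$ is constant.*

*Proof.* Write $\gamma''\equiv c(t)\gamma'$ modulo $Y$. Locally $c=\ell(\gamma'')/\ell(\gamma')$ for a suitable functional $\ell$, so $c$ is continuous. For every functional $\ell$ that annihilates $Y$, the function $g=\ell(\gamma')$ solves $g'=cg$. So $g$ vanishes everywhere or nowhere. Thus the annihilator of $Y+\mathbb R\gamma'(t)$ is constant. ∎

**Lemma 3.** *On a regular box, $r(U)-|U|$ has a minimizer $D$ containing all other minimizers. At every point of a good sub-box:*

1. *the vectors $\gamma_k'$, $k\in D$, span $E_D$;*
2. *the vectors $\gamma_k'$, $k\notin D$, are linearly independent modulo $E_D$;*
3. *$\gamma_k''\in\mathcal T$ if and only if $k\in D$.*

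*Proof.* Work on a good sub-box, and define $D$ by statement 3. Let $\mathcal T_{-k}=\operatorname{span}\{\gamma_i':i\ne k\}$, which does not depend on $s_k$.

If $\mathcal T$ is constant along some segment in direction $k$, then $\gamma_k''\in\mathcal T$, so $k\in D$. In particular, $\gamma_k'\notin\mathcal T_{-k}$ for $k\notin D$. Conversely, if $k\in D$, then $\mathcal T$ does not depend on $s_k$: either $\mathcal T=\mathcal T_{-k}$, or Lemma 2 applies with $Y=\mathcal T_{-k}$. Hence $E_D\subset\mathcal T(s)$ for all $s$. By regularity, this finite-dimensional space $E_D$ is the same for the box and the sub-box.

Let $e\in E_D$ and $k\notin D$. If $e\notin\mathcal T_{-k}$ at some point, then $\mathcal T=\mathcal T_{-k}+\mathbb Re$ is constant along the segment through that point in direction $k$. This is impossible, so $e\in\mathcal T_{-k}$. The coefficient of $\gamma_k'$ in any expansion $e=\sum_ic_i\gamma_i'$ must therefore vanish. This proves statement 1. Statement 2 follows from $E_D\subset\mathcal T_{-k}$ and $\gamma_k'\notin\mathcal T_{-k}$.

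Consequently $\dim\mathcal T=d+r(D)-|D|$. For any $U$,

$$\mathcal T\subset E_U+\operatorname{span}\{\gamma_k':k\notin U\},$$

so $\dim\mathcal T\le d+r(U)-|U|$. Thus $D$ is a minimizer. If $U$ is another minimizer, the inclusion is an equality. Then $\gamma_k''\in E_U\subset\mathcal T$ for $k\in U$, which gives $U\subset D$. ∎

**Lemma 4.** *Let $v$ be a $C^1$ map with invertible Jacobian $J=K^{-1}$. Suppose that $\sum_k\gamma_k(s_k)-\sum_j\tilde\gamma_j(v_j(s))$ is constant modulo a finite-dimensional subspace $Y$. Then, modulo $Y$,*

$$\gamma_k'\equiv\sum_jJ_{jk}\tilde\gamma_j',\qquad\tilde\gamma_j'\equiv\sum_kK_{kj}\gamma_k'.$$

*Moreover, $K_{kj}\gamma_k''\equiv J_{jk}\tilde\gamma_j''$ modulo $Y+\operatorname{span}\{\gamma_i'\}_i$, for all $j,k$.*

*Proof.* The first two identities follow from the chain rule. For the last, fix $s$ and a functional $\ell$ that annihilates $Y$ and all $\gamma_i'$. It then annihilates all $\tilde\gamma_j'$.

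The $C^2$ functions $\sum_k\ell(\gamma_k)$ and $\sum_j\ell(\tilde\gamma_j)$ thus have critical points at $s$ and $v(s)$. Their Hessians are $H=\operatorname{diag}(\ell(\gamma_k''))$ and $\tilde H=\operatorname{diag}(\ell(\tilde\gamma_j''))$. Since $v(s+h)-v(s)=Jh+o(|h|)$, comparing second-order Taylor expansions gives $H=J^{\mathsf T}\tilde HJ$. So $K^{\mathsf T}H=\tilde HJ$, whose $(j,k)$ entry reads $K_{kj}\ell(\gamma_k'')=J_{jk}\ell(\tilde\gamma_j'')$. This holds for every such $\ell$. ∎

**Lemma 5.** *Let $U$ be disjoint from $D$, with $|U|\ge2$. If the vectors $\gamma_k''$, $k\in U$, are proportional modulo $\mathcal T_U$ throughout a good box, then $U$ is critical.*

*Proof.* By Lemma 3, the space $\mathcal H=\mathcal T_U+\mathbb R\gamma_k''$ has dimension $r(D)+|U|+1$ and is the same for all $k\in U$. Given $k\in U$, choose $k'\in U\setminus\{k\}$ and put $Y=\mathcal T_{U\setminus\{k\}}+\mathbb R\gamma_{k'}''$. This space does not depend on $s_k$, and $\mathcal H=Y+\mathbb R\gamma_k'$. Counting dimensions gives $\gamma_k'\notin Y$.

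By Lemma 2, $\mathcal H$ does not depend on $s_k$. So $\mathcal H$ is constant on the box and contains $E_{D\cup U}$. Thus $r(D\cup U)\le r(D)+|U|+1$. Equality holds because $D\cup U$ is not a minimizer. ∎

The last lemma uses one external result.

**Converse of Abel's theorem** (Griffiths, 1976; Pereira and Pirio, 2011, Theorem 4.1.1). *Let $n\ge2$ and $k\ge3$. Let $C_1,\dots,C_k$ be smooth germs of holomorphic curves in $\mathbb{CP}^n$, transversal to a hyperplane at distinct points. Suppose that each carries a nonzero holomorphic 1-form, and that the trace of these forms over nearby hyperplanes vanishes. Then the germs lie on an algebraic curve of degree $k$, and the forms are restrictions of one abelian differential on it.*

Our curves are only $C^2$, so we first prove that they are analytic. The differential identity used for this is standard in proofs of the converse theorem (see Henkin and Passare, 1999).

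**Lemma 6.** *Let $n\ge2$, and let $\beta_1,\dots,\beta_{2n}$ be $C^2$ curves in $\mathbb R^{n+1}$ defined near $0$, with $\beta_i'(0)$ nonzero and pairwise non-proportional. Let $\xi^0$ be a linear form with $\xi^0(\beta_i'(0))=0\ne\xi^0(\beta_i''(0))$ for all $i$. For $\xi$ near $\xi^0$, let $t_i(\xi)$ be the solution near $0$ of $\xi(\beta_i'(t))=0$. Suppose that $\sum_i\beta_i(t_i(\xi))$ is constant.*

*Then the arcs $P_i=[\beta_i']$ lie, near $0$, on a reduced curve $C$ of degree $2n$ that meets $\ker\xi^0$ exactly in the points $P_i(0)$. There is a vector $\omega$ of abelian differentials with $P_i^*\omega=\beta_i'\,dt$. Near these points, $\omega$ is holomorphic and nonzero, and $[\omega(P)]=P$. Both $C$ and $\omega$ are defined over $\mathbb R$.*

*Proof.* Choose linear coordinates $X_0,\dots,X_n$ with $X_n=\xi^0$ and $X_0(\beta_i'(0))\ne0$ for all $i$. On the $i$-th curve, $\tau=X_n(\beta_i')/X_0(\beta_i')$ is a $C^1$ parameter, and

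$$d\beta_i=w_i(\tau)\,\big(1,q_i(\tau),\tau\big)\,d\tau.$$

Here $w_i$ is continuous and nonzero, $q_i$ is $C^1$ with values in $\mathbb R^{n-1}$, and the points $q_i(0)$ are distinct.

*Analyticity.* A nearby hyperplane, with coordinates $\theta=(\theta_0,\dots,\theta_{n-1})$, meets the $i$-th arc at the solution $\tau_i(\theta)$ of

$$\tau=\theta_0+\sum_{l\ge1}\theta_l\,q_{il}(\tau).$$

Implicit differentiation gives $\partial_l\tau_i=q_{il}(\tau_i)\,\partial_0\tau_i$ for $l\ge1$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_{n-1})$, define the $C^1$ function

$$\Phi_\alpha(\theta)=\sum_i\int_0^{\tau_i(\theta)}w_i\,q_i^\alpha\,d\tau.$$

Then $\partial_l\Phi_\alpha=\partial_0\Phi_{\alpha+1_l}$, where $1_l$ is the $l$-th unit multi-index. By hypothesis $\Phi_0=0$. Hence $\partial_0^{|\alpha|}\Phi_\alpha=\partial^\alpha\Phi_0=0$ in the sense of distributions.

By mollification and continuity, $\Phi_\alpha$ is a polynomial in $\theta_0$ for each value of the other coordinates. When those coordinates vanish, $\tau_i=\theta_0$. So each moment $\mu_\alpha(\tau)=\sum_iw_i(\tau)q_i(\tau)^\alpha$ is a polynomial.

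Consider the polynomial map $(w_i,q_i)_i\mapsto(\sum_iw_iq_i^\alpha)_{|\alpha|\le4n-1}$ at the point given by $\tau=0$. A vector in the kernel of its differential satisfies

$$\sum_i\big(\dot w_i\,g(q_i)+w_i\,\dot q_i\cdot\nabla g(q_i)\big)=0$$

for all polynomials $g$ of degree at most $4n-1$. Take $g(q)$ to be an arbitrary affine function times $\prod_{j\ne i}|q-q_j|^2$. This gives $\dot w_i=0$ and $\dot q_i=0$. The map is therefore an immersion, and it has an analytic local left inverse. Since the moments are analytic in $\tau$, so are $w_i$ and $q_i$ near $0$.

*Algebraicity.* Complexify the arcs $[1:q_i(\tau):\tau]$ and the forms $w_i\,d\tau$. Their trace is $d\Phi_0$, which vanishes for real $\theta$ and hence for complex $\theta$. The converse of Abel's theorem gives a curve $C$ of degree $2n$ and an abelian differential $\omega_0$.

The components of $C$ that contain an arc meet $\ker\xi^0$ properly, in at least $2n$ points. So they account for the whole degree of $C$. Thus $C$ is reduced, every component contains an arc, and there are no other intersection points.

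Put $\omega_l=(X_l/X_0)\,\omega_0$. These rational forms restrict to the components of $d\beta_i$, so their traces vanish by hypothesis. The stated local properties follow from the formula for $d\beta_i$. Finally, $C$ and $\omega$ agree with their complex conjugates along the real arcs, and hence everywhere. ∎

## B Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The first claim is part of Lemma 3. It also shows that the test fails for $a\in D$. If $a$ lies in a critical set $U$, take $k\in U\setminus\{a\}$. Then $\mathcal T_U$ is a hyperplane in $E_{D\cup U}$ that does not contain $\gamma_k''$. So $\gamma_a''\in\mathcal T_U+\mathbb R\gamma_k''$, and the test fails again.

Conversely, let $a\notin D$ and suppose the test fails. Put $\mathcal H=\mathcal T+\mathbb R\gamma_a''$ and $U=\{k\notin D:\gamma_k''\in\mathcal H\}$. This set is constant on the good box, contains $a$, and has at least two elements. For $k\in U\setminus\{a\}$, write

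$$\gamma_k''\equiv c\,\gamma_a''+\sum_{i\notin D}c_i\gamma_i'\pmod{E_D}.$$

Suppose that $c_i\ne0$ at some point, for some $i\notin D\cup U$. At that point $\mathcal H=\mathcal T_{-i}+\mathbb R\gamma_a''+\mathbb R\gamma_k''$. The right side does not depend on $s_i$ and is always contained in $\mathcal H$, whose dimension is constant. So $\mathcal H$ is constant along a segment in direction $i$. This gives $\gamma_i''\in\mathcal H$, a contradiction.

Hence the $\gamma_k''$ with $k\in U$ are proportional modulo $\mathcal T_U$. By Lemma 5, $U$ is critical. ∎

**Proof of Proposition 2.** Suppose that $v$ is a diffeomorphism into $\Omega^m$ and that $\Gamma\circ v-\Gamma$ is constant in $s$. This constant is an additive function of $z$, so it can be absorbed into the other within-group potentials. Then $v$ defines an equivalent model with the same $\phi_{ab}$. We construct such maps in the chart of Eq. 10.

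*Case 1: $a\in D$, and $D_0$ can be chosen without $a$.* Then Eq. 10 does not involve $y_a$. Let $\chi\not\equiv0$ be smooth with compact support in the chart. For small $\varepsilon\ne0$, the map $y_a\mapsto y_a+\varepsilon\chi(y)$ extends by the identity to a diffeomorphism $v$ of $\Omega^m$ that preserves $\Gamma$.

Since $v$ is the identity on an open set, only $v_a$ could recover $s_a$. But $v_a-s_a$ is nonzero and compactly supported, so it depends on the other coordinates. This proves (a), because $r(D)<|D|$ forces $D_0\ne D$, and a variable of rank zero lies in $D\setminus D_0$. It also proves (b) in this case.

*Case 2: every choice of $D_0$ contains $a$.* Then $Y(s)=\operatorname{span}\{\gamma_k':k\in D\setminus\{a\}\}$ is a hyperplane in $E_D$ throughout the good box. By the hypothesis of (b), it is not constant on any sub-box.

Take a box around $s^0$ with compact closure in the chart. Choose $s^1$ in it and $e\in Y(s^0)\setminus Y(s^1)$. Since $Y$ does not depend on $s_a$, we may take $s_a^1=s_a^0$. The translation $v^\varepsilon$ given by $y_i\mapsto y_i+\varepsilon\ell_i(e)$, $i\in D_0$, satisfies $\Gamma\circ v^\varepsilon=\Gamma+\varepsilon e$.

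Its velocity $X$ at $\varepsilon=0$ satisfies $\sum_{k\in D_0}X_k\gamma_k'=e$. Hence $X_a(s^0)=0\ne X_a(s^1)$. For small $\varepsilon\ne0$, the component $v_a^\varepsilon$ is therefore not a function of $s_a$. No other component is, since the Jacobian is close to the identity. ∎

## C Proofs of the Corollaries

**Proof of Corollary 1.** (a) The deficient set is empty and there is no critical set.

(b) Since $D$ is a minimizer, $r(D)\le|D|$. If $a\in D$, then $r(\{a\})\le d$. If $a$ lies in a critical set $U$, then $r(\{a\})\le r(D)+|U|+1\le d+1$. Both are excluded. Sharpness is shown in Section 7.3.

(c) The inequalities persist on a regular sub-box. The first gives $D\neq\emptyset$, and Theorem 1 applies. The second gives $r(D)<|D|$, and Proposition 2(a) applies. ∎

**The earlier assumptions imply $r(U)\ge2|U|$.** Assume Eq. 3, and write $L_a^\pm$ for the rows of $L^\pm_{\mathcal V^m}$. The linear map $e\mapsto[y\mapsto\nabla_ze(y,\dots,y)]$ sends $\gamma_a'(t)$ to

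$$y\mapsto\phi^{12}(t,y)\,L_a^++\phi^{12}(y,t)\,L_a^-.$$

If the nonzero rows are independent, the images of the spaces $E_{\{a\}}$ form a direct sum. The $a$-th image has the same dimension as the span, on $B_a$, of the functions $\phi^{12}(\cdot,y)$ (included if $L_a^+\ne0$) and $\phi^{12}(y,\cdot)$ (included if $L_a^-\ne0$). For a variable with a neighbor, non-factorizability makes this dimension at least two.

In Proposition 1 of Morioka and Hyvärinen (2024), both rows are nonzero, and their condition A′2 provides two independent functions, one of each kind. In either case $r(U)\ge2|U|$.

**Proof of Corollary 2.** Let $b$ be a neighbor of $a$. Differentiation in $z_b$ maps $\gamma_a'(t)$ to $\phi_{ab}^{12}(t,\cdot)$. In a directed graph, $\phi_{ab}$ is a nonzero multiple of $\phi$ or of its transpose. So $r(\{a\})\ge d+2$, and Corollary 1(b) applies. If $a$ has no neighbor, then $r(\{a\})=0$, and Proposition 2(a) applies. ∎

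**Lemma 7.** *Suppose that two linear forms $\ell_1,\ell_2$ vanish on $E_D$ and satisfy $\ell_i(\gamma_a')=h_i'$ for a transcendental pair $(h_1,h_2)$. Then $a$ lies in no abelian set.*

*Proof.* Otherwise $P_a(t)$ lies locally on one irreducible component of $C$. The functions $dh_2/dh_1$ and $d^2h_2/dh_1^2$ are the pullbacks of the rational functions $g=\ell_2(\omega)/\ell_1(\omega)$ and $dg/\ell_1(\omega)$ on this component. Any two rational functions on an irreducible curve are algebraically dependent. This contradicts transcendence. ∎

**Proof of Corollary 3.** The functions $T_i(z_b)-T_i(z_b^0)$ and $\eta_i(z_b)-\eta_i(z_b^0)$ are linearly independent. In this basis,

$$\gamma_a'(t)=\big(L_a^+\otimes\eta'(t),\ L_a^-\otimes T'(t)\big).$$

The vectors $(\eta'(t),T'(t))$ span $\mathbb R^{2N}$ on every interval. Hence $E_U=(V_U^+\otimes\mathbb R^N)\oplus(V_U^-\otimes\mathbb R^N)$, where $V_U^\pm$ is the row space of $L_U^\pm$. This gives the formula for $r$.

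If $a\notin D$, then $E_{\{a\}}\not\subset E_D$. So $L_a^+\notin V_D^+$ or $L_a^-\notin V_D^-$. Lemma 7 applies with $(\eta_1,\eta_2)$ or $(T_1,T_2)$ respectively, and A2 holds. If $a\in D$, then $r(D)-r(D\setminus\{a\})$ is a multiple of $N\ge2$, and Proposition 2(b) applies. ∎

**Proof of Corollary 4.** Put $h_{cc}(t)=t$, and $h_{ac}=-g_{ac}$ for $a\in\mathrm{pa}(c)$. Then $\epsilon_c$ is the sum of the $h_{ac}(s_a)$ over the family of $c$. For each $a$, the derivatives $h_{ac}'$ are linearly independent on every interval, by the hypothesis.

For a crossing family, let $e_c(z)$ be the sum of $h_{bc}(z_b)-h_{bc}(z_b^0)$ over its members outside the group, multiplied by $-1/\operatorname{Var}(\epsilon_c)$. The $e_c$ are linearly independent, as one sees by differentiating a linear relation in each $z_b$. Expanding the log-density gives

$$\gamma_a'(t)=\sum_ch_{ac}'(t)\,e_c,$$

where the sum runs over the crossing families that contain $a$. So $E_U$ is spanned by the $e_c$ whose families meet $U$. This gives the formula for $r$.

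If $a\notin D$, then $r(D\cup\{a\})\ge r(D)+2$. So $a$ lies in two crossing families that miss $D$, say those of $c_1$ and $c_2$ with $c_2\ne a$. Put $h_i=h_{ac_i}$. Over the field $\mathbb R(h_1',h_1'')$, the functions $dh_2/dh_1$ and $d^2h_2/dh_1^2$ generate the same field as $h_2'$ and $h_2''$. The latter are algebraically independent over that field, so the pair is transcendental. Lemma 7 gives A2, and Theorem 1 completes the proof. ∎

## D Proof of Theorem 2

The population logistic loss is minimized, uniquely up to null sets, by the log-density ratio of the two classes (Gutmann and Hyvärinen, 2012). In latent coordinates this ratio is $\log p-\sum_m\log p^m(s^m)$, where $p^m$ is the marginal density of group $m$.

By B1, the function $\Delta$ of Lemma 1, with $\psi$ in place of $\tilde\phi$, is therefore almost everywhere the sum of a function of $s$ and a function of $z$. The proof of Lemma 1(a) gives Eq. 6 for $v=h^m\circ f^m$. The sufficiency proof of Theorem 1 uses only Eq. 6 and the regularity in B2. ∎

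## E Proof of Theorem 3

After relabeling, the competing variables are $k_a(s_a)$ for $C^1$ diffeomorphisms $k_a$. Differentiating Eq. 6 in $s_a$ and then in $z_b$ gives

$$\phi_{ab}^{12}(x,y)=k_a'(x)\,k_b'(y)\,\tilde\phi_{ab}^{12}\big(k_a(x),k_b(y)\big).\tag{11}$$

So the two undirected graphs agree.

Write $\psi\sim\tilde\psi$ if two potentials are related as in Eq. 11, for some diffeomorphisms and up to a nonzero constant factor. This is an equivalence relation, and it is preserved by the transposition $\psi^{\mathsf T}(x,y)=\psi(y,x)$.

Under C1, an edge with the same direction in both models gives $\phi\sim\tilde\phi$. An edge with opposite directions gives $\phi\sim\tilde\phi^{\mathsf T}$. If both kinds occurred, we would have $\phi\sim\tilde\phi^{\mathsf T}\sim\phi^{\mathsf T}$, which contradicts C2. ∎
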